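# Overshooting the Transient Stability Boundary: Limits of Runge–Kutta Expansion in Uniformly Damped Swing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion methods enlarge an estimate of the stability region by composing an energy function with the flow. With the exact flow, an inner estimate remains an inner estimate. We show that no fixed-step Runge–Kutta scheme, explicit or implicit, keeps this guarantee. Take any uniformly damped classical multimachine model that satisfies the standard assumptions on the stability boundary. For every small step $h$, and whatever the order of the scheme, the expansion accepts a state at distance at least $c\sqrt h$ from the stability region. This state has speed of order $1/h$. If the initial estimate has compact closure in the region, the first failure occurs after $\Theta(h^{-1}\ln(1/h))$ iterations. For a loaded single machine, accepted states can settle arbitrarily many turns from the operating point. Failure also occurs at low speed: with a small step and enough iterations, every scheme overestimates the critical clearing time of some fault on a lightly loaded machine.

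## I. INTRODUCTION

A transient stability certificate is useful because the states it accepts are stable. Direct methods obtain such certificates from sublevel sets of an energy function $V$, at the price of rejecting many stable states. Trajectory reversing [2] and the constructive method of Chiang and Thorp [3] recover some of these states by moving the sublevel set backward in time.

Yang, Liu, Wei and Wang [1] gave this approach a general form. They proved that the backward flow carries an inner estimate toward the stability boundary without crossing it, and they extended the theory to the local estimates used in practice. Their algorithms replace the flow by $M$ steps of a Runge–Kutta map. It is natural to hope that a better scheme, or a smaller step, would transfer their guarantee to the algorithms.

Existing results do not settle this. For fixed $M$ and a small step, a compact inner estimate stays inside the region by continuity. Beyn [4] showed that a scheme of order $p$ reproduces local stable manifolds to within $O(h^p)$, and Grüne [5] studied the convergence of discretized domains of attraction. Neither result gives the side on which the error falls. Serry and Liu [6] obtained inner estimates for every $M$, but of the basin of the discrete map itself.

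Two obstructions are also known. Tapley [7] showed that Runge–Kutta maps do not in general preserve invariant quadrics. Neishtadt and Su [8] showed that discretizing a system with a fast phase creates spurious resonances that scatter numerical orbits. Their mechanism drives our first theorem. To use it, we prove that the stability boundary always reaches such a resonance, and that the scattering carries some orbit across the boundary.

Our contributions concern uniformly damped classical models and sufficiently small fixed steps.

1. Under the boundary assumptions of [1], every scheme fails on every system. It accepts a high-speed state at distance at least $c\sqrt h$ from the stability region. For compact initial estimates, we determine the number of safe iterations up to a constant factor.
2. For a loaded single machine, the error measured in pole slips is unbounded as the iteration continues.
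3. For a single machine, we read off from the Butcher tableau the direction in which the boundary moves near an unstable equilibrium point (UEP). The third-order scheme used in [1] eventually overestimates the critical clearing time (CCT) of all sufficiently mild accelerating faults. Every other scheme also overestimates the CCT of some fault on some machine.

Section II fixes the setting, Section III states the theorems, and Section IV applies them to the algorithms of [1]. Section V concludes. The theorems are proved in the Appendix.

## II. NOTATION AND PRELIMINARY

We study the classical model in which all machines have the same positive ratio of damping to inertia. Rescaling time makes this ratio one, which gives

$$\dot\theta=\omega,\qquad \dot\omega=-\omega+P-G(\theta),\qquad \theta,\omega\in\mathbb R^n. \tag{1}$$

Here $G(\theta)=\sum_{k\in\mathcal K}G_ke^{\mathrm ik\cdot\theta}$ takes values in $\mathbb R^n$, and $\mathcal K$ consists of the vectors $\pm e_i$ and $e_i-e_j$ with $i\ne j$. Angles are measured from an infinite bus or a reference machine. Transfer conductances are allowed.

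Write (1) as $\dot x=f(x)$, with flow $\phi_t$ and global Lipschitz constant $L$. Let $x_s$ be a hyperbolic stable equilibrium, let $A$ be its stability region, and let $A^e=\mathbb R^{2n}\setminus\overline A$. The sets $A_m=A+(2\pi m,0)$, $m\in\mathbb Z^n$, are the stability regions of distinct equilibria, so they are disjoint. A hyperbolic equilibrium is of *type 1* if it has exactly one unstable eigenvalue. Stable and unstable manifolds are denoted by $\mathcal W^s$ and $\mathcal W^u$.

The following conditions from [9] are the standing assumption of [1].

**Assumption 1.** The equilibria on $\partial A$ are hyperbolic, their stable and unstable manifolds meet transversally, and each trajectory on $\partial A$ converges to one of them.

A *scheme* is a Runge–Kutta map of order $p\ge1$, explicit or implicit:

$$x^{(i)}=x+h\sum_{j=1}^s a_{ij}f(x^{(j)}),\qquad N(x)=x+h\sum_{i=1}^s b_if(x^{(i)}). \tag{2}$$

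In particular $\sum b_i=1$. For small $h$, the map $N$ is a diffeomorphism. With $\mathbf a=(a_{ij})$, put

$$\tau_i=\sum_ja_{ij},\qquad X(\xi)=(I-\xi\mathbf a)^{-1}\mathbf 1,\qquad R(\xi)=1+\xi b^{T}X(\xi).$$

An *initial estimate* is a set $S\subset A$ that contains a neighborhood of $x_s$. Its $M$-th expansion and the numerical basin are

$$S_M=N^{-M}(S),\qquad B_h=\{x: N^j(x)\to x_s\}.$$

A point of $B_h$ lies in $S_M$ for all large $M$. If $S\subset\{V<V_{cr}\}$, every point of $S_M$ passes the test $V(N^M(x))<V_{cr}$ used in [1]. Local estimates are covered by taking $S=\{V<V_{cr}\}\cap A$.

## III. MAIN THEORETICAL RESULTS

### A. Global Properties

The exact expansion $\phi_{-t}(S)$ lies in $A$ for all $t$. The first theorem shows how long a discrete expansion can do the same.

**Theorem 1** (*Overshoot of every scheme*). Let (1) satisfy Assumption 1. There is a type-1 UEP on $\partial A$, with unstable eigenvalue $\lambda$, such that the following hold for every scheme and every initial estimate $S$.

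1. Let $\alpha>1+1/(2\lambda)$. There is $c>0$ such that, for every small $h$, some state $x_h$ with speed of order $1/h$ satisfies
$$d(x_h,A)\ge c\sqrt h,\qquad x_h\in S_M\quad\text{for all }M\ge\alpha h^{-1}\ln(1/h).$$
2. Let $\overline S$ be a compact subset of $A$, and let $0<\alpha<p/(p+1+L)$. For every small $h$, we have $S_M\subset A$ for all $M\le\alpha h^{-1}\ln(1/h)$.

In the first statement, neither the exponent $1/2$ nor the threshold for $\alpha$ depends on the scheme.

The cause is aliasing. At high speed the electrical torque averages out in the true system. If an angle difference advances by nearly a whole number of turns per step, the scheme samples an almost constant torque instead. This lasts for about $h^{-1/2}$ steps, and each step contributes an error of order $h$. The size of the effect is governed by the quadrature error

$$E(u)=\sum_{i}b_ie^{\mathrm i\tau_iu}-\int_0^1e^{\mathrm itu}\,dt. \tag{3}$$

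For every scheme,

$$E(2\pi m)\ne0\quad\text{for some }m\in\{1,\dots,s\}. \tag{4}$$

Otherwise, group the weights $b_i$ by the value of $e^{2\pi\mathrm i\tau_i}$. The Vandermonde determinant would force each group to sum to zero, contrary to $\sum b_i=1$.

**Example 1.** The Euler and improved Euler schemes have $E(2\pi)=1$. Kutta's third-order scheme and the classical fourth-order scheme have $E(2\pi)=-1/3$. For a single machine, the state constructed in Theorem 1 has speed $2\pi/h+O(1)$ in all four cases.

For a single machine, further iteration makes the error much larger.

**Theorem 2** (*Unbounded error at a fixed step*). Let $n=1$, $G=K\sin\theta$ and $0<P<K$. For every scheme and every small $h$, the set $B_h$ meets $A_m$ for all $m>0$ or for all $m<0$.

Thus, from any initial estimate, the expansion eventually accepts states whose true trajectories settle arbitrarily many turns from $x_s$.

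### B. Local Properties

The states above have large speeds. We now show that restricting attention to low speeds does not restore the guarantee.

Keep the machine of Theorem 2, and put

$$\theta_s=\arcsin(P/K),\qquad\theta_u=\pi-\theta_s,\qquad \Pi(\theta)=-P\theta-K\cos\theta .$$

Its UEPs have eigenvalues $\lambda>0$ and $-\mu$, where $\mu=\lambda+1$ and $\lambda\mu=K\cos\theta_s$.

Consider a fault during which the electrical output is constant. The fault-on trajectory $x_F(t)$ starts at $x_s=(\theta_s,0)$ and solves $\ddot\theta+\dot\theta=P_F$, where $P_F$ is the net accelerating power. The true CCT $t_{cr}$ is its first exit time from $A$. Algorithm 2 of [1] returns a time $t_M$ at which $V(N^M(x_F(t_M)))\ge V_{cr}$, and we set $t_M=\infty$ if it finds none. We assume only that $V$ is continuous and $V(x_s)<V_{cr}$.

Define, with the square of $X$ taken componentwise,

$$D(\zeta,\xi)=R(\zeta)-R(\xi)^2-(\zeta-2\xi)\,b^T(I-\zeta\mathbf a)^{-1}X(\xi)^2. \tag{5}$$

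We also use the light-load condition

$$2\pi P<\int_{\theta_s}^{\theta_u}\sqrt{2(\Pi(\theta_u)-\Pi(\theta))}\,d\theta. \tag{6}$$

For each $K$ it holds for all small $P$, since the right side tends to $4\sqrt K$ as $P\to0$.

**Theorem 3** (*Overestimation of the CCT*). For this machine, suppose that
$$D(h\lambda,-h\mu)=d_0h^{q+1}+O(h^{q+2}),\qquad d_0\ne0.$$
If $d_0<0$, assume (6) as well. Then $q\ge p$, and there are $c,\varepsilon_0,h_0>0$ such that

$$\liminf_{M\to\infty}t_M\ \ge\ t_{cr}+c\,|P_F|\,h^q$$

whenever $h<h_0$, $P_F$ has the sign of $d_0$, and $|P_F|\le\varepsilon_0h^{q-p}$.

When $q=p$, one fixed fault works for all small $h$.

## IV. CONSEQUENCES FOR THE EXPANSION ALGORITHMS

### A. Stability Boundary Estimation

Let $M^*(h)$ be the least $M$ with $S_M\not\subset A$. Theorem 1 immediately gives its order of growth.

**Corollary 4** (*Number of safe iterations*). Let Assumption 1 hold, and let $\overline S$ be a compact subset of $A$. With $\lambda$ as in Theorem 1,

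$$\frac{p}{p+1+L}\le\liminf_{h\to0}\frac{hM^*(h)}{\ln(1/h)}\le\limsup_{h\to0}\frac{hM^*(h)}{\ln(1/h)}\le1+\frac1{2\lambda}.$$

The lower bound tends to one as $p\to\infty$. The best safe horizon over all schemes is therefore determined to within the factor $1+1/(2\lambda)$. In unscaled time, $1/\lambda$ is the damping rate divided by the unstable eigenvalue.

### B. CCT Estimation

**Corollary 5** (*No scheme is always conservative*). For each scheme, the conclusion of Theorem 3 holds for all loaded single machines that satisfy (6), apart from finitely many values of $K\cos\theta_s$. If $R(\xi)-e^\xi$ vanishes to order exactly $p+1$, it holds with $q=p$.

*Proof.* We use a functional-equation argument familiar from geometric integration [10, Sec. IV.3]. Since $R$ is rational, $R(\xi)=e^\xi+C\xi^{r+1}+\cdots$ for some $C\ne0$ and finite $r\ge p$. Hence

$$D(2\xi,\xi)=R(2\xi)-R(\xi)^2=C(2^{r+1}-2)\xi^{r+1}+\cdots .$$

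The lowest nonzero homogeneous part of $D$ therefore has degree $q+1\le r+1$. It vanishes at $(\lambda,-\lambda-1)$ for only finitely many $\lambda>0$. For all other values, Theorem 3 applies and gives $p\le q\le r$. ∎

**Example 2.** Evaluating (5) for the three schemes written out in [1] gives the following. In each case $q=p$.

| Scheme | $D(\zeta,\xi)$ | $d_0$ |
|---|---|---|
| Euler | $-\xi^2$ | $-\mu^2$ |
| Improved Euler | $-\zeta\xi^2/2-\xi^4/4$ | $-\lambda\mu^2/2$ |
| Kutta, order 3 | $\xi^2(\xi^2-2\zeta\xi-\zeta^2)/12+\xi^4(\xi-\zeta)/6-\xi^6/36$ | $\mu^2(\mu^2+2\lambda\mu-\lambda^2)/12$ |

The first two schemes fail on mild decelerating faults when (6) holds. The third is the scheme used for the CCT tables of [1]. Its $d_0$ is positive because $\mu>\lambda$, so (6) is not needed. For every $0<P<K$ and every small fixed $P_F>0$, it eventually overestimates the CCT by at least $cP_Fh^3$ when $h$ is small.

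## V. CONCLUDING REMARKS

For uniformly damped classical models satisfying Assumption 1, the inner-approximation property of [1] does not extend to any Runge–Kutta implementation with a small fixed step. No increase in order lengthens the safe horizon beyond a fixed multiple of $\ln(1/h)$. Corollary 4 gives the scale at which the iteration must stop.

These results are asymptotic in $h$. They do not contradict the theorems of [1], which concern the exact flow, or its experiments, which use at most nine iterations. We have not treated nonuniform damping or state-dependent steps, and Theorems 2 and 3 are proved only for a single machine.

## APPENDIX: PROOFS

Throughout, $h$ is small. Constants are independent of $h$ and of the iteration index unless stated otherwise.

Put $y=P-\omega$ and $z=\theta-y$. Then (1) becomes

$$\dot z=P-G(\theta),\qquad\dot y=-y+G(\theta),\qquad\theta=z+y.$$

Schemes commute with affine changes of variables, and distances change by a bounded factor, so we may work with $x=(z,y)$. Let $g=\max|G|$ and $R_h=R(-h)=e^{-h}+O(h^2)$. The flow for $G=0$ is

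$$\psi_t(z,y)=(z+tP,\ e^{-t}y).$$

**Property A.1.**

1. $|N(x)-\phi_h(x)|$ is at most $Ch^2|f(x)|\le C'h^2(1+|y|)$. It is also at most $Ch^{p+1}(1+|y|)^{p+1}$.
2. $y(N(x))=R_hy+O(h)$, uniformly in $x$.
3. If $|y|=O(1/h)$, then $\theta(N(x))=\theta+h\omega+O(h)$ and
$$z(N(x))-z(\phi_h(x))=-h\sum_{k\in\mathcal K}G_ke^{\mathrm ik\cdot\theta}E(hk\cdot\omega)+O(h^2).$$
4. $N^j\to x_s$ uniformly on compact subsets of $B_h$. For each compact $Q\subset A$ there is $T$ such that, for small $h$, we have $Q\subset B_h$ and $N^j(Q)\subset S$ whenever $jh\ge T$.

*Proof.* Both $N$ and $\phi_h$ equal $x+hf(x)+O(h^2|f(x)|)$. All derivatives of $f$ of positive order are bounded. By induction, the $m$-th derivatives in $h$ of the stages and of the flow are $O((1+|y|)^m)$. Taylor's theorem gives 1).

Statement 2) follows by solving the stage equations for $y$, with $G$ treated as a bounded input.

For 3), the stage angles are $\theta+\tau_ih\omega+O(h)$, and the exact angle at time $t\le h$ is $\theta+t\omega+O(h)$. Insert these in the equation for $z$.

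For 4), use a norm adapted to the linearization at $x_s$. On a small ball, $\phi_h$ reduces the distance to $x_s$ by a factor $1-ch$. By 1), so does $N$, with a smaller $c$. The rest is convergence of the scheme on bounded time intervals. ∎

### A. Auxiliary Lemmas

The first lemma uses averaging to straighten the flow at high speed.

**Lemma A.2.** There is $x^0=(z^0,y^0)\in A$ with the following property. On the convex open set

$$U=\{(z,y):\ |e^{-t}y-y^0|<3+g\ \text{ for some }t\ge0\}$$

we have $|y|>g+1$, and there is an injective $C^1$ map $\Omega:U\to\mathbb R^{2n}$ with

$$|\Omega(x)-x|+\|D\Omega(x)-I\|\le\min\{1/2,\ C/|y|\}. \tag{A.1}$$

The map $\Omega$ commutes with the translations by $(2\pi m,0)$, and $\Omega(\phi_t(x))=\psi_t(\Omega(x))$ whenever $x,\phi_t(x)\in U$. Every $(Z,\eta)$ with $|\eta-y^0|<2$ has a preimage whose backward orbit lies in $U$.

*Proof.* *Step 1: choice of $x^0$.* Define

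$$\eta(x)=\lim_{t\to\infty}e^{-t}y(\phi_{-t}x)=y-\int_0^\infty e^{-t}G(\theta(\phi_{-t}x))\,dt .$$

Then $|\eta(x)-y|\le g$ and $\eta(\phi_{-t}x)=e^t\eta(x)$.

Suppose that each $x\in A$ had $k\cdot\eta(x)=0$ for some $k\in\mathcal K$. Then on $A$ the variable $y$ would stay within distance $g$ of finitely many hyperplanes. For fixed $y$, the $z$-section of $A$ has measure at most $(2\pi)^n$, because the $A_m$ are disjoint. Hence $A\cap\{|y|\le r\}$ would have volume $O(r^{n-1})$.

However, $\operatorname{div}f=-n$. The image under $\phi_{-t}$ of a small ball about $x_s$ has volume $ce^{nt}$ and lies in $A\cap\{|y|\le Ce^t\}$. This is a contradiction.

Choose $x\in A$ with $k\cdot\eta(x)\ne0$ for all $k$, and set $x^0=\phi_{-t}(x)$ with $t$ large. Define $U'$ like $U$, with radius $3+2g$. On $U'$, $|y|$ is as large as we please, and $|k\cdot\omega|\ge c|y|$ for all $k$, with $c$ independent of $t$. Backward orbits from $U$ stay in $U'$ and satisfy $|y(\phi_{-t}x)|\ge e^t|y|/2$.

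*Step 2: construction of $\Omega$.* On $U'$ put

$$H_j=\sum_k\frac{G_ke^{\mathrm ik\cdot\theta}}{\mathrm ik\cdot\omega+j},\qquad j=1,2.$$

Differentiation along (1) gives

$$\dot H_j=G-(j-1)H_j-\sum_k\frac{G_ke^{\mathrm ik\cdot\theta}\,\bigl(j+\mathrm ik\cdot(P-G)\bigr)}{(\mathrm ik\cdot\omega+j)^2}.$$

Thus $\Omega_0=(z+H_1,\ y-H_2)$ obeys the differential equation of $\psi_t$ up to a remainder $\varrho$ with $|\varrho|+\|D\varrho\|=O(|y|^{-2})$. Also, $\Omega_0-\mathrm{id}$ and its derivative are $O(1/|y|)$.

The matrix $\Xi(t)=D(\Omega_0\circ\phi_{-t})(x)$ therefore satisfies $\|\dot\Xi\|\le(1+Ce^{-2t})\|\Xi\|$. It follows that $\|D\phi_{-t}(x)\|\le Ce^t$ on $U$. Hence

$$\Omega(x):=\lim_{t\to\infty}\psi_t\Omega_0\phi_{-t}(x)=\Omega_0(x)-\int_0^\infty D\psi_t\,\varrho(\phi_{-t}x)\,dt$$

converges together with its first derivative, and both integrals are $O(|y|^{-2})$. This proves (A.1). The limit formula gives the two commutation properties.

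Injectivity follows from (A.1) and convexity. For $w=(Z,\eta)$ as in the statement, $x\mapsto w+x-\Omega(x)$ is a contraction of the closed ball of radius $1/2$ about $w$. Its fixed point has $|y-y^0|<3$, so its backward orbit stays in $U$. ∎

**Lemma A.3.** Let $x_u$ be a type-1 UEP with unstable eigenvalue $\lambda$, and let $0<\lambda'<\lambda$. Suppose that each branch of $\mathcal W^u(x_u)$ lies in $A$ or in $A^e$. Take smooth local coordinates $(\sigma,\rho)$ in which the local stable and unstable manifolds are $\{\rho=0\}$ and $\{\sigma=0\}$. There are arbitrarily small boxes $Q=\{|\sigma|\le\varepsilon',|\rho|\le\varepsilon\}$, with $\varepsilon'\le\varepsilon/2$, such that:

1. Each half $Q\cap\{\pm\rho>0\}$ lies in the same set, $A$ or $A^e$, as its branch.
2. If the half $\rho>0$ lies in $A$, there is $C_0$ such that, for small $h$, every $x\in Q$ with $\rho>0$ and $\rho\ge C_0h|\sigma|$ lies in $B_h$. Moreover, $N^j(x)\in S$ for $jh\ge\ln(1/\rho)/\lambda'+C_0$.

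*Proof.* Fix $\lambda''\in(\lambda',\lambda)$, and measure $\sigma$ in an adapted norm. Near $x_u$, the flow multiplies $|\rho|$ by at least $e^{\lambda''t}$ and $|\sigma|$ by at most $e^{-ct}$. Choose $\varepsilon'$ so small that each cap $\{|\sigma|\le\varepsilon',\ \varepsilon/2\le\pm\rho\le\varepsilon\}$ lies in the open set containing its branch. Each point of $Q$ with $\rho\ne0$ flows to a cap, which proves 1).

By Property A.1, the image $(\sigma_1,\rho_1)$ under $N$ of a point with $\rho>0$ satisfies

$$\rho_1\ge e^{\lambda''h}\rho-Ch^2(|\sigma|+\rho),\qquad|\sigma_1|\le e^{-ch}|\sigma|+Ch^2(|\sigma|+\rho).$$

Suppose $\rho\ge C_0h|\sigma|$ with $C_0$ large. Then $\rho_1\ge e^{\lambda'h}\rho$ and $|\sigma_1|\le\min\{\varepsilon',|\sigma|+Ch^2\rho\}$, so again $\rho_1\ge C_0h|\sigma_1|$. The orbit reaches the cap within time $\ln(1/\rho)/\lambda'+h$, and Property A.1(4) applies. ∎

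**Lemma A.4.** Under Assumption 1, there are a type-1 UEP $x_u\in\partial A$ and a point $w^*=(Z^*,\eta^*)$ with $|\eta^*-y^0|<1$ such that:

1. One branch of $\mathcal W^u(x_u)$ lies in $A$, and the other lies in $A^e$.
2. $w^*$ lies on $\Omega(\mathcal W^s(x_u)\cap U)$, and $v=(2\pi e_1,0)$ is transversal to this manifold at $w^*$.
3. The ratio $(k\cdot\eta^*)/(k'\cdot\eta^*)$ is irrational whenever $k,k'\in\mathcal K$ and $k'\ne\pm k$.

*Proof.* There are countably many equilibria $x_e$ on $\partial A$, and none is a sink. Project each $\Omega(\mathcal W^s(x_e)\cap U)$ along $v$. This gives a $C^1$ map from a manifold of dimension at most $2n-1$ into $\mathbb R^{2n-1}$. By Sard's theorem, almost every line parallel to $v$ meets only those manifolds that come from type-1 UEPs, and meets them transversally.

Choose $w$ on such a line, near $\Omega(x^0)$, so that $\Omega^{-1}(w)\in A$ and the second component of $w$ satisfies 3). The last condition excludes only countably many hyperplanes.

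The path $\Omega^{-1}(w+tv)$, $0\le t\le1$, runs from $A$ to $A_{e_1}\subset A^e$. Let $w^*$ correspond to the infimum of the parameters at which it lies in $A^e$. Then $\Omega^{-1}(w^*)$ belongs to the closed invariant set $\overline A\cap\overline{A^e}\subset\partial A$. It converges to an equilibrium $x_u$ in that set, and 2) follows.

Suppose a branch of $\mathcal W^u(x_u)$ lay in $\partial A$. It would then lie in the stable manifold of a UEP on $\partial A$. The two tangent spaces would span at most $2n-1$ dimensions, contrary to transversality. So each branch lies in $A$ or in $A^e$. Both open sets accumulate at $x_u$, and Lemma A.3(1) gives 1). ∎

The last lemma is a stationary-phase estimate.

**Lemma A.5.** Fix $a>0$, and put $u_j=ae^{-jh}$. Let $Jh=\ln(1/h)+O(1)$, and let real numbers $\vartheta_j$ satisfy $\vartheta_{j+1}-\vartheta_j=u_j+O(h)$. Then the sum

$$\Sigma=h\sum_{0\le j<J}e^{\mathrm i\vartheta_j}E(u_j)$$

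is $O(\sqrt h)$. Moreover:

1. If $E(2\pi m)=0$ for all integers $0<m\le a/2\pi$, then $\Sigma=o(\sqrt h)$.
2. If $a=2\pi m$, where $m$ is the least positive integer with $E(2\pi m)\ne0$, then
$$\Sigma=\frac{E(2\pi m)}{2\sqrt m}\,e^{\mathrm i(\vartheta_0-\pi/4)}\sqrt h+o(\sqrt h).$$

*Proof.* Since $E(0)=0$, the function $\chi(u)=E(u)/(e^{\mathrm iu}-1)$ is smooth on $[0,a]$ except for simple poles at the points $2\pi m$ where $E\ne0$. Let $d_j$ be the distance from $u_j$ to these poles, with $d_j=1$ if there are none.

Fix $\Lambda\ge1$. For $d_j\ge\Lambda\sqrt h$,

$$he^{\mathrm i\vartheta_j}E(u_j)=h\chi(u_j)\bigl(e^{\mathrm i\vartheta_{j+1}}-e^{\mathrm i\vartheta_j}\bigr)+O(h^2/d_j).$$

These indices form a bounded number of intervals. On each, the supremum and the variation of $\chi(u_j)$ are $O(1/(\Lambda\sqrt h))$. Summation by parts bounds their total contribution by

$$O(\sqrt h/\Lambda)+O(h\ln(1/h)).$$

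There are $O(\Lambda/\sqrt h)$ other indices, each contributing $O(h)$. Taking $\Lambda=1$ gives $\Sigma=O(\sqrt h)$. In case 1) there are no other indices and $\Lambda$ is arbitrary, so $\Sigma=o(\sqrt h)$.

In case 2), the other indices are those with $j\sqrt h<\Lambda/a+o(1)$. For them,

$$\vartheta_j=\vartheta_0+2\pi mj-\pi mhj^2+O(jh+j^3h^2),$$

and the error term tends to zero. Their contribution, divided by $\sqrt h\,e^{\mathrm i\vartheta_0}$, is a Riemann sum that tends to $E(a)\int_0^{\Lambda/a}e^{-\mathrm i\pi mt^2}dt$. Now let $\Lambda\to\infty$ and use $\int_0^\infty e^{-\mathrm i\pi mt^2}dt=e^{-\mathrm i\pi/4}/(2\sqrt m)$. ∎

### B. Proof of Theorem 1

We prove statement 1) in four steps. Take $x_u$ and $w^*$ from Lemma A.4. They do not depend on the scheme or on $S$. Choose $\lambda'<\lambda$ with $\alpha>1+1/(2\lambda')$, and take a box $Q$ from Lemma A.3, with $\rho>0$ on the side of $A$.

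Fix $T_0$ so that the trajectory of $\Omega^{-1}(w^*)$ stays in the interior of $Q$ from time $T_0$ on. Near $w^*$, define

$$F=\rho\circ\phi_{T_0}\circ\Omega^{-1}.$$

This function is $C^1$ and vanishes at $w^*$. If $F(w)<0$, then $\Omega^{-1}(w)\in A^e$. By transversality, $\ell:=\nabla_ZF(w^*)\ne0$.

*Step 1: choice of a resonance.* Since $x_s$ is hyperbolic, $DG$ is nonsingular there. So $\ell\cdot G$ is not constant, and $\ell\cdot G_k\ne0$ for some $k$.

Put $\kappa_k=-k\cdot\eta^*$ and $\mathcal K_+=\{k:\kappa_k>0\}$. Call a pair $(k,m)$, with $k\in\mathcal K_+$ and $m\ge1$, *active* if $(\ell\cdot G_k)E(2\pi m)\ne0$. Active pairs exist by (4). By Lemma A.4(3), the numbers $2\pi m/\kappa_k$ are distinct. Let $r$ be the least of them over active pairs, attained at $(\hat k,\hat m)$, and set

$$\beta=\frac{|\ell\cdot G_{\hat k}|\,|E(2\pi\hat m)|}{2\sqrt{\hat m}}>0.$$

*Step 2: an unstable state.* Put $w_0=w^*-\beta\sqrt h\,(\ell/|\ell|^2,0)$, so that $F(w_0)=-\beta\sqrt h+o(\sqrt h)$.

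Along the backward orbit $\phi_{-t}\Omega^{-1}(w_0)$ we have $\omega=-e^t\eta^*+O(1)$. For $\ln(r/h)\le t\le\ln(r/h)+2h$, this gives $\hat k\cdot\omega=2\pi\hat m/h+O(1)$. Hence $\hat k\cdot\theta$ takes every value modulo $2\pi$ on this interval. Choose $t_0$ in it so that, at $x_h=\phi_{-t_0}\Omega^{-1}(w_0)$,

$$(\ell\cdot G_{\hat k})\,E(2\pi\hat m)\,e^{\mathrm i(\hat k\cdot\theta-\pi/4)}\quad\text{is a negative real number.} \tag{A.2}$$

The speed of $x_h$ is of order $1/h$.

Let $|x-x_h|\le c\sqrt h$. Since $\psi_{t_0}$ is 1-Lipschitz, $w=\psi_{t_0}\Omega(x)$ is within $2c\sqrt h$ of $w_0$. For small $c$ this gives $F(w)<0$. By injectivity of $\Omega$, we have $x=\phi_{-t_0}\Omega^{-1}(w)\in A^e$. Thus $d(x_h,A)\ge c\sqrt h$.

*Step 3: its numerical orbit.* For $0\le j\le J=\lfloor t_0/h\rfloor$, put

$$x_j=N^j(x_h),\qquad t_j=t_0-jh,\qquad w_j=(Z_j,\eta_j)=\psi_{t_j}\Omega(x_j).$$

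We show by induction that $x_j\in U$ and $\eta_j=\eta^*+O(jh^2)$.

If this holds at $j$, then (A.1) gives $|e^{-t_j}y_j-y^0|<2$. So $|y_j|$ is of order $e^{t_j}=O(1/h)$, and both $N(x_j)$ and $\phi_h(x_j)$ lie in $U$. These two points differ by $O(h^2|y_j|)$. Using (A.1) again,

$$w_{j+1}-w_j=D\psi_{t_{j+1}}\bigl[\Omega(Nx_j)-\Omega(\phi_hx_j)\bigr]=D\psi_{t_{j+1}}\bigl[Nx_j-\phi_hx_j+O(h^2)\bigr].$$

The second component is $O(e^{-t_j}h^2|y_j|)=O(h^2)$, which closes the induction. By Property A.1(3), the first component is

$$Z_{j+1}-Z_j=-h\sum_kG_ke^{\mathrm ik\cdot\theta_j}E(hk\cdot\omega_j)+O(h^2).$$

Property A.1(2) gives $y_j=R_h^jy_0+O(1)$. Also $R_h^j=e^{-jh}+O(h)$ and $hy_0=r\eta^*+O(h)$. Therefore both $hk\cdot\omega_j$ and $k\cdot(\theta_{j+1}-\theta_j)$ equal $r\kappa_ke^{-jh}+O(h)$. Summing over $j$,

$$w_J-w_0=\Bigl(-2\operatorname{Re}\sum_{k\in\mathcal K_+}G_k\Sigma_k,\ 0\Bigr)+O(h\ln(1/h)),$$

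where $\Sigma_k$ is the sum of Lemma A.5 with $a=r\kappa_k$ and $\vartheta_j=k\cdot\theta_j$.

*Step 4: crossing the boundary.* By Lemma A.5, $w_J-w^*=O(\sqrt h)$. Hence

$$F(w_J)=-\beta\sqrt h-2\operatorname{Re}\sum_{k\in\mathcal K_+}(\ell\cdot G_k)\Sigma_k+o(\sqrt h).$$

For $k\ne\hat k$, the choice of $r$ shows that either $\ell\cdot G_k=0$ or Lemma A.5(1) applies. For $\hat k$, Lemma A.5(2) and (A.2) give the contribution $2\beta\sqrt h+o(\sqrt h)$. Thus

$$F(w_J)=\beta\sqrt h+o(\sqrt h).$$

Now $\Omega(x_J)=w_J+O(h)$, and $\lceil T_0/h\rceil$ further steps reproduce $\phi_{T_0}(x_J)$ to within $O(h)$. The orbit is then in $Q$, with $\rho\ge\beta\sqrt h/2$. By Lemma A.3(2), $N^M(x_h)\in S$ whenever

$$Mh\ge\Bigl(1+\frac1{2\lambda'}\Bigr)\ln(1/h)+C.$$

This proves statement 1).

For statement 2), let $N^M(x)\in S$ with $Mh\le\alpha\ln(1/h)$. Applying Property A.1(2) backward gives $|y(N^jx)|\le Ch^{-\alpha}$ for $j\le M$. Propagating the local errors by the exact flow yields

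$$|\phi_{Mh}(x)-N^M(x)|\le CMe^{LMh}h^{(1-\alpha)(p+1)}\le Ch^{p-\alpha(p+1+L)}\ln(1/h).$$

The right side tends to zero. Since $\overline S$ is compact in $A$, we get $\phi_{Mh}(x)\in A$, and so $x\in A$. ∎

### C. Proof of Theorem 2

*Step 1: reduction to an unbounded first integral.* Lemma A.2 does not use Assumption 1. For $n=1$, the set $U$ is a backward invariant half-plane. Write $\Omega=(Z,\eta)$ and put

$$\mathcal I=Z+P\ln|\eta|.$$

Two points of $U$ with the same value of $\mathcal I$ lie on one trajectory. Hence the level set $\{\mathcal I=\mathcal I(x^0)+2\pi m\}$ lies in $A_m$.

By Property A.1(2), when $|y|$ is large the map $N^{-1}$ keeps the sign of $y$ and multiplies $|y|$ by at least $1+h/2$. Fix a point $x^1$ on the backward orbit of $x^0$, well inside this range. For small $h$, the segment from $x^1$ to $N^{-1}(x^1)$ lies in $B_h$ by Property A.1(4). Together with its backward iterates, it forms a connected curve $\Gamma\subset B_h\cap U$ on which $|y|$ is unbounded.

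By connectedness, it suffices to show that $\mathcal I$ is unbounded on $\Gamma$. Fix $h$ and suppose otherwise. By (A.1), $z+P\ln|y|$ is then bounded on $\Gamma$.

*Step 2: high-speed orbits imitate low-speed orbits.* Let $X_i=X_i(-h)$. In the stage equations at $(z,y+Y)$, subtract $X_iY$ from the $i$-th $y$-stage. The result is the system of stage equations at $(z,y)$, with the argument of $G$ in stage $i$ shifted by $X_iY$. If every $X_iY$ is within $\varepsilon$ of $2\pi\mathbb Z$, then, uniformly in $(z,y)$,

$$N(z,y+Y)=N(z,y)+(0,R_hY)+O(\varepsilon).$$

Fix $J$. By simultaneous Diophantine approximation, there is a sequence of values $Y$, with the sign of $y^0$ and $|Y|\to\infty$, along which all $X_iR_h^jY$ with $j<J$ tend to zero modulo $2\pi$. Along this sequence,

$$N^J(z,Y)=N^J(z,0)+(0,R_h^JY)+o(1)$$

uniformly in $z$.

For large $|Y|$ there is a point $(z,Y)\in\Gamma$, and its image under $N^J$ also lies in $\Gamma$. Compare $z+P\ln|y|$ at these two points. We find that for every $J$ there is a $z$ with

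$$z(N^J(z,0))-z\ \ge\ -PJ\ln R_h-C_h=(P+O(h))Jh-C_h, \tag{A.3}$$

where $C_h$ does not depend on $J$.

*Step 3: low-speed orbits advance more slowly.* By Property A.1(2), numerical orbits that start at $y=0$ stay in a strip $|y|\le C$ independent of $h$. Along exact solutions, the function

$$\Psi=z+\frac{y^2/2-K\cos\theta}{P}$$

satisfies $\dot\Psi=P-y^2/P$.

The variable $y$ cannot vanish on a time interval, since that would require both $\sin\theta\equiv0$ and $\dot\theta=P>0$. By compactness modulo $2\pi$, we have $\int_0^1y^2dt\ge c>0$ for all initial points in the strip. Each block of $\lceil1/h\rceil$ numerical steps therefore increases $\Psi$ by at most $P-c/P+O(h)$.

Since $\Psi-z$ is bounded on the strip, this contradicts (A.3) for small $h$ and large $J$. ∎

### D. Proof of Theorem 3

We return to the coordinates $(\theta,\omega)$. Let $\hat x=(\hat\theta,0)$, where $\hat\theta=\theta_u$ if $d_0>0$ and $\hat\theta=\theta_u-2\pi$ if $d_0<0$.

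*Step 1: the exact phase portrait.* We claim that the segment $[x_s,\hat x)$ and the inner unstable branch of $\hat x$ lie in $A$, while the outer branch lies in $A^e$.

The energy $W=\omega^2/2+\Pi(\theta)$ satisfies $\dot W=-\omega^2$. By LaSalle's principle, states with $\theta_u-2\pi<\theta<\theta_u$ and $W<\Pi(\theta_u)$ lie in $A$. States with $\theta>\theta_u$ and $W<\Pi(\theta_u)$ form an open set and never return across $\theta_u$. This proves the claim for $d_0>0$.

For $d_0<0$, consider a state with $\theta_u-2\pi<\theta\le\theta_s$ and

$$W<\Pi(\theta_u-2\pi)=\Pi(\theta_u)+2\pi P.$$

It cannot reach $\theta_u-2\pi$. If it were not in $A$, it would reach or converge to $\theta_u$ while keeping $W\ge\Pi(\theta_u)$. On the way it would dissipate at least the integral in (6), which is impossible. So the segment and the inner branch lie in $A$. The outer branch lies in $A_{-1}\subset A^e$.

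We may therefore apply Lemma A.3 at $\hat x$.

*Step 2: one step from the boundary.* Put

$$\delta=\theta-\hat\theta,\qquad u=\omega+\mu\delta,\qquad v=\frac{\lambda\delta-\omega}{\lambda+\mu}.$$

Then $\delta=v+u/(\lambda+\mu)$, and

$$\dot u=\lambda u+\tfrac P2\delta^2+O(\delta^3),\qquad\dot v=-\mu v+O(\delta^2).$$

The stable manifold is a graph $u=u_s(v)=-\kappa v^2+O(v^3)$, where $\kappa=P/(2\lambda+4\mu)$. In Lemma A.3 we take $\rho=-\operatorname{sgn}(d_0)(u-u_s(v))$ and $\sigma=v+O(u^2)$. Then $\rho>0$ is the side of $A$.

Let $\zeta=h\lambda$ and $\xi=-h\mu$. For $x$ on the stable manifold, the $v$-stages are $X(\xi)v+O(v^2)$ and the $u$-stages are $O(v^2)$. Solving the stage equations gives $v(Nx)=R(\xi)v+O(v^2)$ and

$$u(Nx)=\Bigl[-\kappa R(\zeta)+\tfrac{hP}{2}\,b^T(I-\zeta\mathbf a)^{-1}X(\xi)^2\Bigr]v^2+O(v^3).$$

Since $hP/2=\kappa(\zeta-2\xi)$, the function $e(\sigma)=\rho(N(\sigma,0))$ equals $\kappa|D(\zeta,\xi)|\sigma^2+O(\sigma^3)$.

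The exact flow preserves $\{\rho=0\}$, so $e$ is $h^{p+1}$ times a smooth function of $(h,\sigma)$. It follows that $q\ge p$ and

$$e(\sigma)\ge c_1h^{q+1}\sigma^2-C_1h^{p+1}|\sigma|^3. \tag{A.4}$$

*Step 3: part of the numerical basin.* Take the box $Q$ small. If $x\in Q$ and $|\rho|\le|\sigma|$, its image $(\sigma_1,\rho_1)$ satisfies

$$(1-2\mu h)|\sigma|\le|\sigma_1|\le(1-\mu h/2)|\sigma|,\qquad\rho_1=e(\sigma)+(1+h\lambda_x)\rho,$$

for some $\lambda_x\in[\lambda/2,2\lambda]$. Define

$$\Phi=\rho+\frac{c_1}{2\lambda+4\mu}h^q\sigma^2-\frac{2C_1}{\lambda}h^p|\sigma|^3.$$

These bounds and (A.4) give $\Phi(Nx)\ge(1+h\lambda_x)\Phi(x)$.

Suppose $\Phi(x)>0$. As long as $|\rho|\le|\sigma|$ holds along the orbit, $|\sigma|$ decays geometrically and $\Phi$ does not decrease. So this inequality must eventually fail. When it does, $\Phi>0$ forces $\rho>|\sigma|$, and Lemma A.3(2) applies. Hence

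$$\{x\in Q:\ |\rho|\le|\sigma|,\ \Phi>0\}\subset B_h. \tag{A.5}$$

*Step 4: the fault-on trajectory.* Along $x_F$ we have $\omega=P_F(1-e^{-t})$. Fix a small square in the $(\theta,\omega)$-plane, centered at $\hat x$ and contained in $Q$. Before entering it, $x_F$ stays within $|P_F|$ of a compact part of $[x_s,\hat x)$. For small $\varepsilon_0$, this portion lies in a fixed compact subset of $A$, and hence in $B_h$.

The entry time is at least $c/|P_F|$. Inside the square, therefore, $\dot x_F=P_F\bigl((1,0)+o(1)\bigr)$ as $P_F\to0$. So $\rho$ decreases at a rate comparable to $|P_F|$, while $|\dot\sigma|\le C|P_F|$. By Lemma A.3(1), $\rho$ vanishes exactly at $t_{cr}$. At that time $\omega=-\mu v+O(v^2)$, so $|\sigma|$ is comparable to $|P_F|$.

Fix a small $c_2>0$. For $t\le t_{cr}-c_2$ inside the square, we have $|\sigma|\le C\rho$. Lemma A.3(2) then gives $x_F(t)\in B_h$.

For $|t-t_{cr}|\le c_2$, we have $|\rho|\le|\sigma|$, and $|\sigma|$ is comparable to $|P_F|$. Since $|P_F|\le\varepsilon_0h^{q-p}$ with $\varepsilon_0$ small, the quadratic term of $\Phi$ dominates the cubic term. Thus

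$$\Phi(x_F(t))\ge c_3h^qP_F^2-C|P_F|\max\{t-t_{cr},0\}.$$

By (A.5), for some $c>0$ the whole arc $x_F([0,\ t_{cr}+c|P_F|h^q])$ lies in $B_h$. This arc is compact, so $V\circ N^M<V_{cr}$ on it for all large $M$. Therefore $t_M>t_{cr}+c|P_F|h^q$ for all large $M$. ∎
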